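# HOW FAR THE INDEPENDENCE ASSUMPTION FOR THE DECOMPOSITION IN RANK-$(L,L,1)$ TERMS CAN BE RELAXED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nion and De Lathauwer reduced the decomposition of a tensor with one long dimension in $R$ rank-$(L,L,1)$ terms to Joint Block Diagonalization (JBD). They assume that two matrices have full column rank and that a family of rank-1 detecting tensors is linearly independent. We keep the rank assumptions and allow $\delta$ independent linear relations in this family. For $L\ge2$, uniqueness persists up to $\delta=L$ and can fail at $\delta=L+1$. For fixed $L$ and exact tensors with rational factors, a randomized algorithm decides uniqueness, and computes the decomposition when it is unique, in time $2^{O(\delta)}$ times a polynomial. For $L\geq3$, this is optimal under the randomized exponential time hypothesis, already for three slices: polynomial time is possible for $\delta=O(\log R)$ and for no larger order of growth. The problem is solvable in randomized polynomial time for every $\delta$ if there are two slices, or if $L\le2$ and the number of slices is fixed.

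## I. INTRODUCTION

A Block Component Decomposition of $\mathcal T\in\mathbb C^{I\times J\times K}$ in rank-$(L,L,1)$ terms, or BCD-$(L,L,1)$, is an expression

$$\mathcal T=\sum_{r=1}^R(\mathbf A_r\mathbf B_r^T)\circ\mathbf c_r,\tag{1}$$

with $\mathbf A_r\in\mathbb C^{I\times L}$ and $\mathbf B_r\in\mathbb C^{J\times L}$ of rank $L$ and $\mathbf c_r\ne\mathbf 0$ [2]. Its matrix form is

$$\mathbf T_{IK\times J}=(\mathbf A\odot\mathbf C)\,\mathbf B^T,\tag{2}$$

where $\mathbf A\odot\mathbf C=[\mathbf A_1\otimes\mathbf c_1,\dots,\mathbf A_R\otimes\mathbf c_R]$ and $\mathbf B=[\mathbf B_1,\dots,\mathbf B_R]$. We call (1) *unique* if every complex decomposition in $R$ such terms has the same terms up to order. As in [1], we assume:

- (A1) $\mathbf B$ has full column rank,
- (A2) $\mathbf A\odot\mathbf C$ has full column rank.

The rank-1 detecting map of [1], [3] is the symmetric bilinear map determined by

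$$\Phi(\mathbf a\mathbf c^T,\mathbf a'\mathbf c'^T)=(\mathbf a\wedge\mathbf a')\otimes(\mathbf c\wedge\mathbf c').\tag{3}$$

The entries of $\Phi(\mathbf X,\mathbf X)$ are twice the $2\times2$ minors of $\mathbf X$. Let $\Omega$ be the family of tensors $\Phi([\mathbf A_r]_{:,l}\mathbf c_r^T,[\mathbf A_s]_{:,m}\mathbf c_s^T)$ with $r<s$ and $1\le l,m\le L$. We define the *defect*

$$\delta=L^2\tbinom R2-\dim\operatorname{span}\Omega .$$

In [1], it is shown that if $\delta=0$, then (1) is unique and follows from a JBD. This requires

$$LR\le\min(IK,J)\quad\text{and}\quad\tbinom I2\tbinom K2\ge L^2\tbinom R2.\tag{4}$$

Even when (4) holds, $\delta$ is positive as soon as the column spaces of two matrices $\mathbf A_r$ share a line.

In [4], the JBD approach is extended to unequal block sizes and rank-deficient factors, again under sufficient conditions, and generic bounds are derived. For $L=1$, uniqueness under (A1) and (A2) is equivalent to the absence of additional rank-1 matrices in the column space of (2) [5]. Linearizations of higher degree [6]–[8] handle many such tensors with $\delta>0$, and [9] gives a polynomial algorithm under Kruskal-type conditions. The NP-hardness proof for tensor rank in [10] lets all three dimensions grow. We are not aware of earlier upper or lower bounds on the complexity in terms of $\delta$.

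Write $|\mathcal T|$ for the bit size of $\mathcal T$. We consider the following task, for fixed $L$. Randomized algorithms may err with probability $1/3$.

**Problem P.** *Given a tensor $\mathcal T$ that has a decomposition (1) with unknown rational factors satisfying (A1) and (A2), return this decomposition if it is unique, and "not unique" otherwise.*

Under (A1) and (A2), our contributions are:

- i) for $L\ge2$, the condition $\delta\le L$ implies uniqueness, and this bound is sharp (Theorem 1 and Example 1);
- ii) Problem P is solvable in randomized time $2^{O(\delta)}|\mathcal T|^{O(1)}$ (Theorem 2);
- iii) for $L\ge3$ and $K\geq3$, testing uniqueness is coNP-hard, and the order of the exponent in ii) is optimal under the randomized exponential time hypothesis, even within the range (4) (Theorem 4);
- iv) for fixed $K$, Problem P is solvable in randomized polynomial time if $L\le2$ or $K=2$ (Theorem 5).

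Implied constants may depend on $L$.

## II. LINK BETWEEN THE DEFECT AND ADDITIONAL RANK-1 MATRICES

Put $n=LR$ and $\eta=L(L+1)/2$. Let $S\subset\mathbb C^{I\times K}$ be the $n$-dimensional span of the $J$ slices of $\mathcal T$. For $\mathbf c\ne\mathbf 0$, let $U(\mathbf c)$ be the space of all matrices $\mathbf a\mathbf c^T$ in $S$. A *block* is an $L$-dimensional subspace of some $U(\mathbf c)$. A *splitting* is a set of $R$ blocks whose direct sum is $S$.

Since (2) has rank $n$, every decomposition in $R$ terms satisfies (A1) and (A2). It gives the splitting $U_r=\{\mathbf A_r\mathbf y\mathbf c_r^T:\mathbf y\in\mathbb C^L\}$. Conversely, a splitting determines the terms by (2). Hence decompositions correspond bijectively to splittings.

A direct sum remains direct under small perturbations. Therefore, if (1) is unique, each $U_r$ is isolated in the set of blocks, and in particular $U(\mathbf c_r)=U_r$.

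Let $\mathcal M$ be the kernel of $\Phi$ on $\operatorname{Sym}^2S$. It is the direct sum of $\bigoplus_r\operatorname{Sym}^2U_r$ and the space of relations in $\Omega$. Thus

$$\dim\mathcal M=R\eta+\delta,\tag{5}$$

and $\delta$ can be computed from $\mathcal T$ alone.

**Theorem 1.** *Assume (A1), (A2) and $L\ge2$. If $\delta\le L$, then (1) is unique.*

*Proof.* No two $\mathbf c_r$ are proportional, since otherwise $L^2>L$ members of $\Omega$ vanish. For each $\mathbf c$ we have $\operatorname{Sym}^2U(\mathbf c)\subset\mathcal M$. The column space of a block diagonal matrix is the sum of the column spaces of its blocks, so

$$\operatorname{Sym}^2U(\mathbf c)\cap\bigoplus_r\operatorname{Sym}^2U_r=\bigoplus_r\operatorname{Sym}^2(U(\mathbf c)\cap U_r).$$

Suppose that $U(\mathbf c)$ contains a block other than the $U_r$. If $\mathbf c$ is proportional to no $\mathbf c_r$, then $\delta\ge\eta\ge L+1$. Otherwise $U(\mathbf c)$ properly contains one $U_r$ and meets the others trivially, so $\delta\ge\binom{L+2}2-\eta=L+1$. Both cases contradict $\delta\le L$. ■

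For larger $\delta$, additional blocks can occur. We now confine them to a small computable subspace.

Let $Q_d$ be the space of forms of degree $d$ on $S$, modulo the ideal generated by the $2\times2$ minors. Its elements can be evaluated at the rank-1 matrices in $S$. The space $Q_2$ is dual to $\mathcal M$.

**Lemma 1.** *Let $\mathcal F=\{W_1,\dots,W_{R-g}\}$ be rational blocks whose sum is direct, and put $\epsilon=\delta+g\eta$. In polynomial time one can compute a rational subspace $E\subset S$, with $\dim E\le(L+2)\epsilon$, such that:*

*(a) every block not in $\mathcal F$ is contained in $E$;*

*(b) if $W_r\not\subset E$, there is $q\in Q_3$, not identically zero on $W_r$, such that $zq=0$ in $Q_4$ for every linear form $z$ vanishing on $W_r$.*

*Proof.* Choose a complement $W_0$ and coordinates $x_1,\dots,x_n$ adapted to $S=W_0\oplus\dots\oplus W_{R-g}$. Call $x_ix_j$ *mixed* unless both variables belong to the same $W_r$ with $r\ge1$. The mixed monomials span the kernel $\Gamma$ of the surjective restriction map $Q_2\to\bigoplus_{r\ge1}\operatorname{Sym}^2W_r^*$. By (5), $\dim\Gamma=\epsilon$.

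Choose a basis of $\Gamma$ consisting of mixed monomials. Mark $W_0$ and, for each basis monomial, the summand of one of its variables. Let $X$ be the span of the coordinates of the marked summands, and $Y$ the span of the other coordinates. Then

$$XY\subset\Gamma\subset XQ_1,\qquad\dim X\le Lg+L\epsilon\le(L+1)\epsilon.$$

For $x\in X$, let $\mu_x:Y\to\Gamma$ be multiplication by $x$. We look for an $x$ such that

$$X\cdot\ker\mu_x\subset\operatorname{im}\mu_x.\tag{6}$$

This is a classical property of elements of maximal rank [11], and it can be attained greedily. Start from $x=0$. Suppose that $\mu_x$ has rank $\rho$ and that (6) fails for a coordinate $x_i\in X$. In suitable bases, a minor of order $\rho+1$ of $\mu_{x+tx_i}$ then has a nonzero linear term in $t$. Its degree is at most $\epsilon$, so some $t\in\{1,\dots,\epsilon+1\}$ increases the rank. After at most $\epsilon$ steps, (6) holds.

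Let $y\in\ker\mu_x$ and $x'\in X$. By (6), $x'y=xy'$ for some $y'\in Y$. Hence $x'y^2=(xy)y'=0$, and therefore

$$y^2\,\Gamma=0\ \text{ in }Q_4\qquad\text{for all }y\in\ker\mu_x.\tag{7}$$

Let $E$ be the common zero set of the forms in $\ker\mu_x$. Then $\dim E\le\dim X+\epsilon\le(L+2)\epsilon$.

At a rank-1 matrix outside $W_1\cup\dots\cup W_{R-g}$, some mixed monomial is nonzero. By (7), that matrix lies in $E$. Such matrices are dense in every block not in $\mathcal F$, which proves (a).

For (b), take $y\in\ker\mu_x$ not vanishing on $W_r$ and a coordinate $x_i$ of $W_r$. Put $q=y^2x_i$. If $z$ vanishes on $W_r$, then $zx_i\in\Gamma$, and (7) gives $zq=0$. ■

## III. A SOLUTION TO THE EXACT PROBLEM FOR ARBITRARY DEFECT

We first recover most of the vectors $\mathbf c_r$ from eigenvalues of multiplication maps. Such maps are used for $L=1$ in [7]. Here the pencils may be singular.

**Lemma 2.** *For an input of Problem P, one can compute in randomized polynomial time a list of rational vectors that, with probability at least $0.98$, contains all but at most $3\delta$ of the $\mathbf c_r$ up to scaling.*

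*Proof.* For the analysis, apply Lemma 1 to the unknown splitting $\{U_r\}$. Call $r$ *good* if $U_r\not\subset E$. At most $(L+2)\delta/L\le3\delta$ indices are not good.

Draw $\mathbf u$ and $\mathbf w_0$ with entries in $\{1,\dots,100R\}$. With probability at least $0.98$, we have $\mathbf u^T\mathbf A_r\ne\mathbf 0$ and $\mathbf c_r^T\mathbf w_0\ne0$ for all $r$. Scale so that $\mathbf c_r^T\mathbf w_0=1$. Put $\ell_{\mathbf w}(\mathbf X)=\mathbf u^T\mathbf X\mathbf w$, and consider the pencil of multiplication maps

$$\ell_{\mathbf w}-\lambda\ell_{\mathbf w_0}:Q_3\to Q_4.\tag{8}$$

Let $r$ be good and $\lambda_r=\mathbf c_r^T\mathbf w$. Let $Q_3'$ consist of the cubics that vanish on $U_r$. For $\lambda\ne\lambda_r$, the multiplier in (8) is nonzero on $U_r$, so the kernel lies in $Q_3'$. By semicontinuity, the part of the kernel at $\lambda_r$ that lies in $Q_3'$ has at least the generic kernel dimension. The kernel at $\lambda_r$ also contains the cubic $q\notin Q_3'$ of Lemma 1(b). Hence (8) drops rank at $\lambda_r$.

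For rational $\mathbf w$, let $\Lambda(\mathbf w)$ be the set of rational roots of one nonzero minor of (8) of largest order. It has at most $\dim Q_3$ elements, is computable in polynomial time, and contains $\mathbf c_r^T\mathbf w$ for all good $r$.

It remains to match coordinates. Suppose that we have at most $\dim Q_3$ candidates for the first $k-1$ entries. Extend each of them by every element of $\Lambda(\mathbf e_k)$. Choose a polynomially bounded integer $t$ such that $\mathbf w=(1,t,\dots,t^{k-1},0,\dots,0)^T$ takes distinct values on the extended candidates. Keep those whose value lies in $\Lambda(\mathbf w)$. At most $\dim Q_3$ remain, and no good index is lost. ■

The additional blocks may form continuous families. We sample them with the following standard tool.

**Lemma 3.** *Let $Z\subset\mathbb C^k$ be defined by rational equations of degree at most $d$, where $d\ge2$, and let $b\ge1$. In time polynomial in $d^k$, $b$ and the size of the equations, one can draw a finite set of algebraic points of $Z$ that contains all isolated points. If a polynomial $h$ of degree at most $b$ is not identically zero on $Z$, then with probability at least $1/2$ the set contains a point where $h\ne0$.*

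*Proof.* One can compute a point in each connected component of a real algebraic set, in time polynomial in $d^k$ and the input size [12, Ch. 13]. Each point is represented in a number field of degree $d^{O(k)}$. Separating real and imaginary parts, we apply this to $Z$ cut by $j$ random affine hyperplanes, for $j=0,\dots,k$. This finds all isolated solutions of each system.

Let $Z'$ be an irreducible component on which $h\not\equiv0$, and let $j=\dim Z'$. The case $j=0$ is clear. Otherwise, call a point of the projective closure of $Z'$ *bad* if it lies at infinity, on $h=0$, or on another component. The bad set has dimension less than $j$. By Bézout's inequality, its total degree is at most $\Delta=d^k(1+b+d^k)$.

The $j$ hyperplanes always meet the closure of $Z'$. They meet the bad set only if a nonzero polynomial of degree at most $j\Delta$ in their coefficients vanishes, namely a product of Chow forms. For coefficients drawn from $\{1,\dots,2k\Delta\}$, this has probability at most $1/2$. In the remaining case, their intersection with $Z'$ is finite and nonempty, and consists of isolated solutions with $h\ne0$. ■

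Next we need to decide whether blocks can be exchanged. We use exterior products, as in Lovász's method of representative families and its application to matroid parity in [13].

Take $\mathcal F$, $W_0$ and $E$ as in Lemma 1. For a block $V\subset E$, let $\omega_V\in\bigwedge^LE$ be the exterior product of a basis. Let $\xi_r$ be the exterior product of the coordinates of $W_r$, restricted to $E$, with $\xi_0=1$ if $g=0$. Replacing $W_0,W_{r_1},\dots,W_{r_t}$ by $V_1,\dots,V_{t+g}$ gives a splitting exactly when

$$\langle\xi_0\wedge\xi_{r_1}\wedge\dots\wedge\xi_{r_t},\ \omega_{V_1}\wedge\dots\wedge\omega_{V_{t+g}}\rangle\ne0.\tag{9}$$

Indeed, (9) is the determinant of the projection of the new blocks onto the removed summands.

Let $\mathcal B$ be any family of blocks in $E$, and put $\Theta=\operatorname{span}\{\omega_V:V\in\mathcal B\}$. By multilinearity, the existence of an exchange (9) with a given $t$ depends on $\mathcal B$ only through $\Theta$. Repeated blocks cause no difficulty, since they give zero.

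Given rational generators of $\Theta$, build the products on both sides of (9) one factor at a time. At each step, keep only a maximal independent set of products. There are at most $2^{\dim E}$ of these, and $t+g\le\dim E/L$. Pairing the retained products decides (9) for all $t$, in time $2^{O(\dim E)}$ times a polynomial. If the generators are themselves vectors $\omega_V$, we also obtain the splitting. We call this the *exchange test*.

Problem P is now solved in three steps.

*Step 1: most of the blocks.* Among the spaces $U(\mathbf c)$ with $\mathbf c$ in the list of Lemma 2, retain those of dimension $L$. Greedily choose a maximal subfamily $\mathcal F$ with direct sum, say of size $R-g$.

Suppose that (1) is unique. Then all but $3\delta$ of the $U_r$ are retained. By Lemma 1(a), applied to $\{U_r\}$, the members of $\mathcal F$ that are not among the $U_r$ span at most $(L+2)\delta$ dimensions. Each retained $U_r\notin\mathcal F$ contains a nonzero vector of the span of $\mathcal F$. These vectors are independent modulo the sum of the $U_r\in\mathcal F$, so there are at most $(L+2)\delta$ of them. Thus $g\le(L+5)\delta$. If this inequality fails, we return "not unique".

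*Step 2: a complete splitting.* Apply Lemma 1 to $\mathcal F$, so that $e=\dim E=O(\delta)$. The $L$-dimensional subspaces of $E$ are covered by $\binom eL$ affine charts with $L(e-L)$ coordinates each. A subspace is a block exactly when its $L$ basis matrices, stacked vertically, form a matrix of rank 1. These equations are quadratic. Hence Lemma 3 applies in time $2^{O(\delta)}|\mathcal T|^{O(1)}$.

Run the exchange test on the rational blocks found. If (1) is unique, every $U_r\notin\mathcal F$ is rational, isolated and contained in $E$, so the test produces a splitting. If it produces none, we return "not unique".

*Step 3: uniqueness.* Let $\mathcal F$ now be the splitting found, and recompute $E$. Let $\mathcal B$ consist of all complex blocks not in $\mathcal F$. The decomposition is unique exactly when (9) has no solution with $t\ge1$. It therefore suffices to find rational generators of $\Theta$.

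Sample all charts repeatedly by Lemma 3, and collect $\omega_V$ for the sampled $V\in\mathcal B$. Suppose that a functional $\phi$ annihilates the vectors collected so far, but not $\omega_{V^*}$ for some $V^*\in\mathcal B$. In a chart containing $V^*$, multiply $\phi(\omega_V)$ by at most $R$ affine forms, so that the product vanishes at the members of $\mathcal F$ and not at $V^*$. This gives a polynomial $h$ of degree at most $L+R$. By Lemma 3, the next round enlarges the span with probability at least $1/2$. Thus $200\binom eL$ independent rounds span $\Theta$ with probability at least $0.99$.

The family $\mathcal B$ is stable under the field automorphisms of $\mathbb C$, so $\Theta$ is defined over $\mathbb Q$. Expand each collected vector in a $\mathbb Q$-basis of its own number field. The rational coefficient vectors lie in $\Theta$ and generate it. The exchange test now decides uniqueness, and $\mathbf B$ follows from (2).

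We have proved the following result.

**Theorem 2.** *For every fixed $L$, Problem P is solvable in randomized time $2^{O(\delta)}|\mathcal T|^{O(1)}$. In particular, it is solvable in randomized polynomial time when $\delta=O(\log R)$.* ■

## IV. THREE-SLICE TENSORS WITH PRESCRIBED DECOMPOSITIONS

In this section $K=3$, and we write $\mathbf a\otimes\mathbf c$ for $\mathbf a\mathbf c^T$. All third factors in the construction have the form $(1,t,t^4)^T$, for distinct positive integers $t$. The ten cubic monomials give distinct powers of $t$. By Descartes' rule of signs, no nonzero form of degree at most three vanishes at ten of these vectors.

Let $D$ be a set of ten such vectors. Let $V_D$ be the space of functions on $D$ modulo the linear functions, so that $\dim V_D=7$. Let $\mathbf b_d\in V_D$ be the class of the indicator function of $d\in D$. These vectors form the Gale transform of $D$ [14]. For $f:D\to\mathbb C$, put

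$$\mathbf X_f=\sum_{d\in D}f(d)\,\mathbf b_d\otimes d,\qquad S_D=\{\mathbf X_f\}.$$

The contraction of $\mathbf X_f$ with a linear form $w$ is the class of the function $fw$. In particular, $\mathbf X_f=0$ for constant $f$.

**Lemma 4.** *(a) $\mathbf X_f\in V_D\otimes\mathbf c$ if and only if $f$ is constant on the elements of $D$ not proportional to $\mathbf c$. In particular, $\dim S_D=9$.*

*(b) Let $D'$ be a second such set, possibly equal to $D$, and let $\times$ be the cross product. If*

$$\sum_{d\in D,\ d'\in D'}\psi(d,d')\,\mathbf b_d\otimes\mathbf b_{d'}\otimes(d\times d')=0,$$

*then there are functions $f,f'$ with $\psi(d,d')=f(d)+f'(d')$ whenever $d\ne d'$.*

*Proof.* (a) Let $w_1,w_2$ span the linear forms vanishing at $\mathbf c$. The condition means that $fw_i=l_i$ on $D$, for linear forms $l_1,l_2$. The quadratic form $l_1w_2-l_2w_1$ then vanishes on $D$, hence identically. Thus $l_i=\kappa w_i$ for a constant $\kappa$, and $f=\kappa$ away from $\mathbf c$. The converse is clear.

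(b) By the definition of $V_D$ and $V_{D'}$, there are matrix-valued functions $\alpha,\beta$ with

$$\psi(d,d')\,d\times d'=\alpha(d')d+\beta(d)d'.\tag{10}$$

Any expression bilinear in $(d,d')$ can be moved between the two terms on the right.

Multiplying (10) by $d^T$ gives $d^T\alpha(d')d+d^T\beta(d)d'=0$. Since $D'$ spans $\mathbb C^3$, the vector $\beta(d)^Td$ agrees on $D$ with a vector of quadratic forms. Write the latter as $\beta_0(d)^Td$ with $\beta_0$ linear, and move $\beta_0(d)d'$ to the first term. Then $d^T\alpha(d')d=0$ on $D$, so $\alpha(d')$ is skew-symmetric. Write $\alpha(d')d=u(d')\times d$.

Multiplying (10) by $d'^T$ now gives $d^T(d'\times u(d'))+d'^T\beta(d)d'=0$. Since $D$ spans $\mathbb C^3$, the vector $d'\times u(d')$ agrees on $D'$ with a vector $\pi(d')$ of quadratic forms. The cubic $x^T\pi(x)$ vanishes on $D'$, hence identically. By exactness of the Koszul complex, $\pi(x)=x\times\mathbf Zx$ for a constant matrix $\mathbf Z$. Therefore $u(d')=\mathbf Zd'-f'(d')d'$ for some function $f'$.

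Move $\mathbf Zd'\times d$ to the second term of (10). For each fixed $d$, the vector $(\psi(d,d')-f'(d'))\,d\times d'$ is then a linear function of $d'\in D'$. By (a), with $\mathbf c=d$, the scalar factor is constant for $d'\ne d$. ■

We can now embed an arbitrary subspace selection problem in a BCD-$(L,L,1)$. The essential point is that the defect grows only linearly with the number of subspaces.

**Theorem 3.** *Let $L\ge2$ and $m>q$. Let $H_1,\dots,H_m$ be rational $L$-dimensional subspaces that span $\mathbb C^{Lq}$, and put $R=q+10L(m-q)$. In polynomial time one can construct a rational $I\times LR\times3$ tensor such that:*

*(a) $\mathbf T_{IK\times J}$ has rank $LR$, and the dimensions satisfy (4);*

*(b) its decompositions in $R$ rank-$(L,L,1)$ terms correspond bijectively to the $q$-subsets $\Sigma\subset\{1,\dots,m\}$ with $\bigoplus_{i\in\Sigma}H_i=\mathbb C^{Lq}$, by maps computable in polynomial time;*

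*(c) each such decomposition has rational factors, satisfies (A1) and (A2), and has $\delta\le(m-q)\eta$.*

*Proof.* Put $p=L(m-q)$. Let $V_0=V_1\oplus\dots\oplus V_m$ with $V_i=\mathbb C^L$. Let $\mathbf H:V_0\to\mathbb C^{Lq}$ be a rational map that sends $V_i$ onto $H_i$. Choose a rational basis $\mathbf z_1,\dots,\mathbf z_p$ of $\ker\mathbf H$, with components $\mathbf z_{ji}\in V_i$.

Divide the vectors $(1,t,t^4)^T$, $1\le t\le m+10p$, into $\mathbf c_1,\dots,\mathbf c_m$ and ten-element sets $D_1,\dots,D_p$. For each $d\in\bigcup D_j$, take a new space $P_d$ of dimension $L-1$. The first mode of the tensor is

$$V=V_0\oplus\bigoplus_jV_{D_j}\oplus\bigoplus_dP_d.$$

Since $D_j$ spans $\mathbb C^3$, there are rational $\mathbf a_d\in V_0$ with $\sum_{d\in D_j}\mathbf a_d\otimes d=\sum_i\mathbf z_{ji}\otimes\mathbf c_i$. Define

$$G_i=V_i\otimes\mathbf c_i,\qquad F_d=(\mathbb C(\mathbf a_d+\mathbf b_d)\oplus P_d)\otimes d.$$

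Let $S$ be the sum of these spaces, and take a rational basis of $S$ as the $J$ slices of $\mathcal T$. By construction,

$$\sum_{d\in D_j}(\mathbf a_d+\mathbf b_d)\otimes d=\sum_i\mathbf z_{ji}\otimes\mathbf c_i,\qquad j=1,\dots,p.\tag{11}$$

Every element of $S$ has the form

$$\mathbf X_0+\sum_df(d)(\mathbf a_d+\mathbf b_d)\otimes d+\sum_d\mathbf p_d\otimes d,\tag{12}$$

with $\mathbf X_0\in\bigoplus G_i$ and $\mathbf p_d\in P_d$.

(a) If (12) is zero, then all $\mathbf p_d$ vanish, and $f$ is constant on each $D_j$ by Lemma 4(a). Thus (11) is a basis of the relations among the $G_i$ and $F_d$. Hence $\dim S=Lm+10Lp-p=LR$. Moreover, $I=\dim V=LR-2p\ge0.9LR$, which implies (4).

(b) Suppose that (12) lies in $V\otimes\mathbf c$. Then $\mathbf p_d=0$ unless $d$ is proportional to $\mathbf c$. By Lemma 4(a) and (11), we may assume the same of $f(d)$. It follows that $\mathbf X_0\in V_0\otimes\mathbf c$. So $\mathbf X_0\in G_i$ if $\mathbf c$ is proportional to some $\mathbf c_i$, and $\mathbf X_0=0$ otherwise. The blocks of $S$ are therefore exactly the $G_i$ and the $F_d$.

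Every splitting contains all the $F_d$, because no other block has a nonzero $P_d$-component. By (11), $S/\sum F_d\cong V_0/\ker\mathbf H\cong\mathbb C^{Lq}$, and $G_i$ is mapped onto $H_i$. This proves (b).

(c) Only the bound on $\delta$ remains. Replace every $\mathbf a_d$ by $\tau\mathbf a_d$. For $\tau\ne0$, this amounts to scaling $V_0$, which does not change $\dim\mathcal M$. A basis of the resulting space consists of bases of the $G_i$ and $P_d\otimes d$, together with nine of the $(\tau\mathbf a_d+\mathbf b_d)\otimes d$ for each $j$. It remains independent at $\tau=0$. By semicontinuity, it suffices to bound $\dim\mathcal M$ there.

At $\tau=0$, the space is the direct sum of the pieces $G_i$, $P_d\otimes d$ and $S_{D_j}$, which lie over independent summands of $V$. By (3), the kernel of $\Phi$ splits according to pairs of pieces:

- $G_i$ with itself contributes $\eta$, and $P_d\otimes d$ with itself contributes $\binom L2$.
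- Two different pieces of these two types contribute nothing, since their third factors are not proportional.
- A piece $V'\otimes\mathbf c$ with $S_{D_j}$ contributes $\dim V'\cdot\dim(S_{D_j}\cap(V_{D_j}\otimes\mathbf c))$. By Lemma 4(a), this is $L-1$ for $P_d\otimes d$ with $d\in D_j$, and zero otherwise.
- $S_{D_j}$ with $S_{D_k}$ contributes nothing for $j\neq k$, and at most $10$ for $j=k$. This follows from Lemma 4(b), since coefficients $f(d)+f'(d')$ represent zero in $S_{D_j}\otimes S_{D_k}$.

Altogether,

$$\dim\mathcal M\le m\eta+10p\left(\tbinom L2+(L-1)+1\right)=(m+10p)\eta.$$

Since $R=q+10p$, the bound follows from (5). ■

**Example 1.** The same count shows that Theorem 1 is sharp for every $L\ge2$. Take one set $D$, and let $S=S_D\oplus\bigoplus_dP_d\otimes d$, where one space $P_{d_0}$ has dimension $L$ and the other nine have dimension $L-1$. Then $\dim S=10L$. A splitting consists of $P_{d_0}\otimes d_0$ and the nine blocks $(\mathbb C\mathbf b_d\oplus P_d)\otimes d$ with $d\ne d_0$. Since $\dim U(d_0)=L+1$, there are infinitely many splittings. The count gives $\dim\mathcal M\le10\eta+L+1$, so $\delta=L+1$ by Theorem 1.

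## V. LIMITS ON UNIQUENESS TESTS AND ON COMPUTATION

The randomized exponential time hypothesis (rETH) states that, for some $\gamma>0$, no randomized algorithm decides 3-SAT in $v$ variables in time $O(2^{\gamma v})$. We use three known facts.

- A randomized polynomial algorithm for formulas with at most one solution would give NP = RP [15].
- If rETH holds, it also holds for 3-CNF formulas with at most one solution [16].
- For each $\gamma>0$, a 3-CNF formula can be written, in time $2^{\gamma v}$ times a polynomial, as a disjunction of at most $2^{\gamma v}$ 3-CNF formulas in the same variables with $O_\gamma(v)$ clauses each [17].

By the third fact, both versions of rETH remain valid with $v$ replaced by the total number of variables and clauses.

**Theorem 4.** *Fix $L\ge3$ and $K\ge3$. Consider decompositions with rational factors that satisfy (A1), (A2) and (4), and the two tasks:*

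*(T1) given the factor matrices, decide whether the decomposition is unique;*

*(T2) given $\mathcal T$, with the promise that the decomposition is unique, compute it.*

*Task (T1) is coNP-hard. Task (T2) has no randomized polynomial algorithm unless NP = RP. Under rETH, the following hold for each task:*

*(a) there is $\gamma>0$ such that it cannot be solved in randomized time $2^{\gamma\delta}|\mathcal T|^{O(1)}$;*

*(b) if $\varphi(R)/\log R\to\infty$, it cannot be solved in randomized polynomial time on the instances with $\delta\le\varphi(R)$.*

*Proof.* Appending zero slices changes neither the splittings nor $\delta$, so we take $K=3$. Consider a Boolean circuit with $s$ binary gates in which every input is used. We encode it by the usual ring construction for three-dimensional matching [18].

Regard the inputs and the gate outputs as variables. Each gate has three occurrences of variables, and each occurrence $o$ receives two labels $(o,0)$ and $(o,1)$. For a variable with occurrences $o_1,\dots,o_k$, add cyclically indexed labels $\rho_1,\dots,\rho_{2k}$ and the triples

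$$\{\rho_{2j-1},\rho_{2j},(o_j,0)\},\qquad\{\rho_{2j},\rho_{2j+1},(o_j,1)\},\qquad j=1,\dots,k.$$

For a gate with occurrences $o,o',o''$, add $\{(o,b),(o',b'),(o'',b'')\}$ for each row $(b,b',b'')$ of its truth table. At the output gate, keep only the rows with output 1. There are $12s$ labels and $m$ triples, with $6s\le m\le10s$.

Put $q=4s$. Any $q$ disjoint triples cover all labels. In each ring they must use all triples of the first kind or all of the second kind. This leaves the labels $(o_j,b)$ for one common value $b$ of the variable. The remaining labels can be covered exactly when these values form an accepting computation, and the cover is then determined. Thus choices of $q$ disjoint triples correspond bijectively to accepted inputs.

Add $L-3$ private labels to each triple. Assign distinct vectors $(1,t,\dots,t^{Lq-1})^T$, $t=1,2,\dots$, to the labels. Let $H_i$ be the span of the vectors of the $i$th set. There are at least $Lq$ labels, and any $Lq$ of their vectors are independent. So the $H_i$ span $\mathbb C^{Lq}$, and $q$ of them have direct sum exactly when their triples are disjoint.

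Theorem 3 now gives a tensor whose decompositions correspond to the accepted inputs, with

$$R=O(s),\qquad\delta\le3L(L+1)s.\tag{13}$$

For (T1), start from a 3-CNF formula $\chi(x_1,\dots,x_v)$, and use a circuit of linear size for

$$(x_0\wedge\chi)\vee(\bar x_0\wedge\bar x_1\wedge\dots\wedge\bar x_v).$$

The zero input provides explicit factor matrices. This decomposition is unique exactly when $\chi$ is unsatisfiable.

For (T2), use a formula with at most one solution. Run the algorithm for the time allowed by its bound, convert any output into an assignment, and check that assignment. These two reductions and (13) prove the hardness statements and (a).

For (b), fix $\gamma>0$. Enlarge $\mathbb C^{Lq}$ by $\lceil2^{\gamma s}\rceil$ new $L$-dimensional direct summands, and add each of them to the list of the $H_i$. The solutions and the difference $m-q$ are unchanged. Hence $\delta\le3L(L+1)s\le\varphi(R)$ for large $s$. A polynomial algorithm would then decide satisfiability in time $2^{O(\gamma s)}s^{O(1)}$, with constants independent of $\gamma$. Since $\gamma$ is arbitrary, this contradicts rETH. ■

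In particular, unless P = NP, no condition checkable in polynomial time can replace the independence of $\Omega$ and be both necessary and sufficient for uniqueness. We finally show that the values $L=3$ and $K=3$ mark the boundary.

**Theorem 5.** *Fix $K$ and $L$. If $L\le2$ or $K=2$, then Problem P is solvable in randomized polynomial time, for arbitrary $\delta$.*

*Proof.* The space $U(\mathbf c)$ is the kernel of a matrix $\mathbf M(\mathbf c)$ that is linear in $\mathbf c$. Put $Z_j=\{\mathbf c:\dim U(\mathbf c)\ge j\}$, and work in the $K$ affine charts of projective space.

For a symmetric matrix $\mathbf N$ and an indeterminate $t$, the nullity of $\mathbf N$ equals the multiplicity of zero in the characteristic polynomial of $\operatorname{diag}(1,t,t^2,\dots)\mathbf N$ [19]. Take $\mathbf N=\left(\begin{smallmatrix}0&\mathbf M\\\mathbf M^T&0\end{smallmatrix}\right)$. The coefficients of this one determinant give equations for every $Z_j$. Since $K$ is fixed, both the equations and the samples of Lemma 3 are computable in polynomial time.

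If (1) is unique, then $\mathbf c_r$ is isolated in $Z_L$. Otherwise, blocks in nearby spaces $U(\mathbf c)$ would accumulate at $U(\mathbf c_r)=U_r$. Hence Lemma 3 gives a list of rational blocks $U(\mathbf c)$ that contains all the $U_r$ in the unique case.

Let $K=2$. The matrix $\sum_r\mathbf A_r\mathbf y_r\mathbf c_r^T$ lies in $U(\mathbf c)$ exactly when $\sum_r\det[\mathbf c_r,\mathbf c]\,\mathbf A_r\mathbf y_r=\mathbf 0$. So $\dim U(\mathbf c)$ is constant away from the $\mathbf c_r$, and $Z_L$ is either the whole projective line or the set of the $\mathbf c_r$. Thus (1) is unique exactly when $Z_L$ consists of $R$ points, each with $\dim U(\mathbf c)=L$. This can be checked in polynomial time.

Let $L\le2$. For $L=1$, a splitting is selected from the list by Gaussian elimination. For $L=2$, we use Lovász's test for matroid parity [20]. Regard $\omega_V\in\bigwedge^2S$ as a skew-symmetric matrix. The monomials of the Pfaffian $\operatorname{Pf}(\sum_Vz_V\omega_V)$ correspond to the splittings in the list. Random evaluation, with blocks deleted one at a time, therefore finds a splitting if there is one. Return "not unique" if there is none. Otherwise, denote the splitting found by $\{U(\mathbf c_r)\}$.

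The exterior products of all other blocks span $\Theta=\sum\bigwedge^LU(\mathbf c)$, where $\mathbf c$ ranges over the vectors proportional to no $\mathbf c_r$. We compute $\Theta$ as in Step 3, by sampling all the $Z_j$. To justify this, suppose that a functional $\phi$ is nonzero on one of these summands, at a point $\mathbf c^*$ with $\dim U(\mathbf c^*)=j$. Let $h$ be the product of the following polynomials, each chosen nonzero at $\mathbf c^*$:

- a minor of $\mathbf M(\mathbf c)$ of order $n-j$;
- the value of $\phi$ on the exterior product of $L$ of the kernel vectors given by Cramer's rule for this minor;
- at most $R$ affine forms that exclude the $\mathbf c_r$.

Then $\deg h=O(n)$. At every point of $Z_j$ with $h\ne0$, the space $\bigwedge^LU(\mathbf c)$ is a summand of $\Theta$ on which $\phi$ is nonzero. Hence polynomially many rounds give rational generators $\theta_i$ of $\Theta$, with high probability.

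For $L=1$, uniqueness is equivalent to $\Theta=0$, as in [5]. For $L=2$, it holds exactly when $\operatorname{Pf}(\sum_rz_r\omega_{U(\mathbf c_r)}+\sum_iz_i'\theta_i)$ does not depend on the $z_i'$. Random evaluation decides this. ■

## VI. CONCLUSION

Under (A1) and (A2), the independence assumption of [1] can be relaxed in two ways. For $L\ge2$, up to $L$ relations are compatible with a guarantee of uniqueness, and $L+1$ are not. For fixed $L$ and rational factors, logarithmically many relations still allow a complete solution in randomized polynomial time. For $L\ge3$, this order cannot be improved under rETH, even for three slices.

These are worst-case results for exact data. They do not address noise or the Toeplitz structure of the CDMA application in [1]. For $L\le2$ and unbounded $K$, we have not determined the optimal dependence on $\delta$.
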